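# Smooth MLPs Train in Fixed Subspaces: Dimension-Free Bounds and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight updates of neural networks are often observed to concentrate in low-dimensional subspaces that stay fixed during training. We prove this for multi-layer perceptrons (MLPs) of any depth with smooth activations and a small initial first layer, when all layers are trained for a bounded total time. For every $\delta>0$, the initial weights determine subspaces that contain the updates up to error $\delta$, simultaneously for all whitened datasets and all labels. Their dimension does not depend on the width, the input dimension, or the sample size. In the feature-learning scaling, the result covers sparse or identity hidden initializations for any number of steps, and Gaussian or orthogonal ones for any fixed number of steps.

For analytic activations and inputs with bounded average correlation, we also find the rate. Two-layer networks with $K$ outputs need dimension $\Theta(\log^K(1/\delta))$ in the worst case. For deeper networks with sparse initialization, a power of $1/\delta$ suffices, and it is necessary already at depth three. For ReLU, no dimension-free bound exists. Finally, we show that training small matrices inside these subspaces reproduces full training.

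## 1 Introduction

Low-rank methods for training and fine-tuning (Hu et al., 2022; Zhao et al., 2024) rely on the observation that gradient descent (GD) uses few of the available directions (Gur-Ari et al., 2018). For deep *linear* networks this is a theorem: with $K$ outputs, each layer moves inside a $2K$-dimensional subspace fixed at initialization (Yaras et al., 2023, 2024).

Xu et al. (2026) observed similar behavior in deep MLPs with smooth activations, and much less of it with ReLU. Their theorem treats two layers with a frozen output layer. It bounds each step's motion outside a $2K$-dimensional subspace in terms of the current gradient, and it becomes quantitative under further assumptions on the gradients along the trajectory. This leaves open whether nonlinear training is confined to fixed subspaces at all, which subspaces these are, and how large they must be. We address these questions in a regime where pre-activations move by order one, so that the network is far from linear.

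**Contributions.**

- **Fixed subspaces at every depth (Section 3).** We show that the initial weights determine subspaces of bounded dimension that capture the updates for all datasets at once. For analytic activations, we give explicit subspaces with exponentially small error.
- **Matching lower bounds (Section 4).** No fixed dimension is exact. The required dimension is polylogarithmic in the accuracy at depth two, and it can be polynomial at depth three.
- **A provable low-rank parameterization (Section 5).** Training one small matrix per layer, between frozen factors, tracks the fully trained network.

**Related work.** Our results connect invariant subspaces in linear networks, low-rank gradients in nonlinear networks, and compression of wide networks. Section 6 compares them and credits the ideas we use.

## 2 Problem Setup

**Notation.** Hidden layers have width $m$ and carry the inner product $\langle u,v\rangle=\frac1m\sum_j u_jv_j$. The input space $\mathbb R^d$ and the output space $\mathbb R^K$ are Euclidean. Vector norms $\|\cdot\|$, adjoints $W^*$, operator and Frobenius norms, and singular values $\sigma_i$ all refer to these inner products. We write $u\otimes v$ for the map $w\mapsto\langle v,w\rangle u$, and $\odot$ for the entrywise product. For $\theta=(W_1,\dots,W_L)$, set
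$$\|\theta\|_F^2=\sum_l\|W_l\|_F^2,\qquad \|\theta\|_\star=\|W_1\|_F+\sum_{l\ge2}\|W_l\|_{\rm op}\le\sqrt L\,\|\theta\|_F .$$
One constant $B\ge1$ appears in all assumptions. Unless stated otherwise, $c,C>0$ depend only on $(L,K,B)$ and may change from line to line.

**Data.** A *batch* is a finitely supported probability distribution $\pi$ on pairs $(x,r)\in\mathbb R^d\times\mathbb R^K$. The *residual* $r$ is the gradient of the example's loss with respect to the network output. Our upper bounds hold for every choice of residuals, so the loss and labels need not be specified.

**Network architecture.** Let $L\ge2$. The forward and backward passes are
$$h_0=x,\quad z_l=W_lh_{l-1},\quad h_l=\phi(z_l),\quad f_\theta(x)=z_L,$$
$$g_L=r,\quad b_l=W_{l+1}^*g_{l+1},\quad g_l=\phi'(z_l)\odot b_l\qquad(1\le l<L).$$

**Training.** A *run* is a sequence
$$\theta(t+1)=\theta(t)-\eta_tG^{\pi_t}(\theta(t)),\qquad G^\pi_l(\theta)=\mathbb E_\pi[g_l\otimes h_{l-1}],\qquad 0\le t<n,\tag{1}$$
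with step sizes $\eta_t\ge0$. This includes GD and minibatch SGD. We write $\Delta(t)=\theta(t)-\theta(0)$.

With our inner products, (1) is the feature-learning, or maximal-update, scaling (Yang and Hu, 2021). It also contains the standard parameterization. Euclidean GD on weights $V_l$ with activation $\phi_0$ is the case
$$\phi(z)=\sqrt m\,\phi_0(z/\sqrt m),\quad W_1=\sqrt m\,V_1,\quad W_l=V_l\ \ (1<l<L),\quad W_L=V_L/\sqrt m.\tag{2}$$

### 2.1 Case Study: Why Smoothness and Few Outputs Give Low Rank

Take $L=2$, so that $f(x)=\frac1m\sum_ja_j\phi(w_j\cdot x)$. Start from $w_j=0$ and $a_j\in[-B,B]^K$. Every neuron follows the same rule:
$$w_j\leftarrow w_j-\eta_t\mathbb E[(a_j\cdot r)\phi'(w_j\cdot x)x],\qquad a_j\leftarrow a_j-\eta_t\mathbb E[r\,\phi(w_j\cdot x)].$$
Suppose the inputs are whitened, the residuals are bounded, $\phi(0)=0$, and $\phi'$ is bounded and Lipschitz. Then this rule has linear growth and is Lipschitz on bounded sets, with constants independent of $d$. After bounded time, each neuron is therefore a Lipschitz function of $a_j(0)\in\mathbb R^K$.

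Now group the neurons by placing $a_j(0)$ in a grid of side $\delta$. Vectors that are constant on each group form a space of dimension $O(\delta^{-K})$. This space captures the updates up to $O(\delta)$, for any data. For ReLU the argument fails, because arbitrarily small differences in $w_j(0)$ can change the gradient by order one.

In a deep network, the initial hidden weights couple the neurons, and a neuron is no longer described by finitely many numbers. Handling this is the main task of Section 3.

## 3 Analysis on Deep Nonlinear Networks

### 3.1 Definitions and Assumptions

**Definition 3.1 (Leak).** Let $S_1,\dots,S_{L-1}\subseteq\mathbb R^m$ be subspaces with orthogonal projections $P_l$. Put $P_0=I_d$, $P_L=I_K$, and $(\Pi\Delta)_l=P_l\Delta_lP_{l-1}$. The *leak* of a run is
$$\operatorname{Leak}(S)=\max_{t\le n}\|\Delta(t)-\Pi\Delta(t)\|_F .$$

**Assumption 3.2 (Input data).** Every batch satisfies $\mathbb E_\pi[xx^\top]\preceq BI_d$ and $\|r\|\le1$.

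**Assumption 3.3 (Activation and training).** We have $\phi(0)=0$ and $|\phi'|\le B$, and $\phi'$ is $\mu$-Lipschitz with $\mu\le B$. The run satisfies $\sum_t\eta_t\le B$ and $\max_t\|\Delta(t)\|_F\le B$.

- **No low-dimensional structure in the data.** Inputs may be isotropic with norm $\sqrt d$.
- **Bounded training time.** The residuals of a step can be rescaled into its step size. The real constraint is thus on $\sum_t\eta_t\max\|r\|$, and it allows arbitrarily many steps.
- **No divergence.** The bound on $\Delta(t)$ follows from sufficient decrease. If a loss $\mathcal L\ge0$ drops by at least $\frac{\eta_t}2\|\nabla\mathcal L\|_F^2$ in each step, then Cauchy–Schwarz gives $\|\Delta(t)\|_F^2\le2\mathcal L(\theta(0))\sum_s\eta_s$.

**Assumption 3.4 (Initialization).** There is a reference point $\bar\theta=(0,\bar W_2,\dots,\bar W_L)$ of one of two types. Here $A=\bar W_L^*\in\mathbb R^{m\times K}$.

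- *Structured.* The entries of $A$ lie in $[-B,B]$. Each of $\bar W_2,\dots,\bar W_{L-1}$ has absolute row and column sums at most $B$.
- *Random.* The layers are independent. The entries of $A$ are i.i.d. $\mathcal N(0,1)$ or i.i.d. uniform on $[-1,1]$. Each of $\bar W_2,\dots,\bar W_{L-1}$ is a fixed multiple of a Haar orthogonal matrix or of a matrix with i.i.d. $\mathcal N(0,1/m)$ entries.

We write $\epsilon=\|\theta(0)-\bar\theta\|_\star$.

Structured hidden layers include identities, permutations, and sparse matrices with bounded degrees and entries. The perturbation $\theta(0)-\bar\theta$ may have full rank. For inputs with identity covariance, $\|W_1(0)\|_F$ is the root-mean-square first-layer pre-activation.

### 3.2 Main Results

**Theorem 3.5 (Fixed subspaces).** *Suppose Assumptions 3.2–3.4 hold, and let $\delta>0$. There are $R\in\mathbb N$, $\epsilon_0>0$, and subspaces $S_l$ of dimension at most $R$, determined by $\bar\theta$, with the following properties.*

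*(a) If $\bar\theta$ is structured, every run with $\epsilon\le\epsilon_0$ has $\operatorname{Leak}(S)\le\delta$.*

*(b) If $\bar\theta$ is random, then with probability tending to one as $m\to\infty$, the same bound holds simultaneously for all runs with $\epsilon\le\epsilon_0$ that satisfy at least one of these conditions:*

- *(i) $\mu\le B/\sqrt m$, as in the standard parameterization (2);*
- *(ii) the number of steps is at most $B$;*
- *(iii) $\frac1m\sum_j\exp(|b_{l,j}|/B)\le2$ for every step, example and hidden layer.*

*The numbers $R$ and $\epsilon_0$ depend only on $(L,K,B,\delta)$ and, in (b), on the chosen distributions and multiples.*

**Discussion on Theorem 3.5.** The subspaces are chosen before the data, the input dimension, the loss and the activation. This is stronger than saying that each update is approximately low rank. For hidden layers, that weaker statement follows from a nuclear-norm bound, but its subspaces depend on the whole run.

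Only the input side of the first layer is left unrestricted. This is unavoidable, since rotating the data rotates that side. Parts (a) and (b)(ii) apply to feature learning with no tail condition. Part (b)(iii) shows that a longer run from a random initialization can escape the conclusion only if its backpropagated signals develop heavy tails across neurons.

**Proof sketch.** We freeze the residuals and treat them as external inputs. A stability estimate then lets us merge consecutive batches, which reduces the run to a bounded number of steps. Next we list all vectors that can be built from $A$ using the initial hidden matrices and entrywise maps. By the Arzelà–Ascoli theorem, finitely many of them approximate the signals of each further step, uniformly over the data. See Appendix A.2.

**Quantifying the bound.** For analytic activations, the subspaces and the rate are explicit.

**Definition 3.6 (Nonlinear Krylov spaces).** *Monomials* and their *sizes* are defined recursively.

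- Each column of $A$ is a monomial of size $1$ in layer $L-1$.
- For $2\le l\le L-1$, applying $\bar W_l$ or $\bar W_l^*$ moves a monomial between layers $l-1$ and $l$, and adds $1$ to its size.
- The entrywise product of two monomials in one layer is a monomial, and their sizes add.

Let $\mathcal K_l(s)$ be the span of the monomials in layer $l$ of size at most $s$.

**Assumption 3.7 (Analyticity and correlations).** The activation extends holomorphically to $|\operatorname{Im}z|<1/B$, with $|\phi'|\le B$ there. For every input $x$ occurring in the run and every $t$, we have $\mathbb E_{(x',r)\sim\pi_t}|x\cdot x'|\le B$.

GELU, SiLU and tanh qualify. The data condition holds for arbitrary inputs in the unit ball. It also holds for the whitened batch $\{\sqrt d\,e_i\}_{i\le d}$.

**Theorem 3.8 (Exponential rate).** *Suppose Assumptions 3.2–3.4 and 3.7 hold and $\bar\theta$ is structured. For every $s\ge1$,*
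$$\operatorname{Leak}(\mathcal K(s))\le Ce^{-cs}+C\epsilon,\qquad \dim\mathcal K_l(s)\le(K+4)^{2s}.$$
*If $L=2$, or if $\bar W_2,\dots,\bar W_{L-1}$ are multiples of the identity, then $\dim\mathcal K_l(s)\le\binom{s+K}{K}$.*

**Discussion on Theorem 3.8.** For $\delta\le1/2$, a leak of $\delta+C\epsilon$ is achieved with dimension $\delta^{-C}$. In the two special cases, dimension $O(\log^K(1/\delta))$ suffices. In particular, for all $l$, $t$ and $R$,
$$\sigma_R(\Delta_l(t))\le C\epsilon+\begin{cases}Ce^{-cR^{1/K}}&\text{for two layers or identity hidden layers},\\ CR^{-c}&\text{for every structured }\bar\theta.\end{cases}\tag{3}$$

The proof (Appendix A.3) treats the step sizes as complex variables. The low-order Taylor coefficients of the update lie in the Krylov spaces, so the leaked part vanishes to high order at zero. The Taylor series need not converge at the actual step sizes. We reach them by analytic continuation along the run.

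**Why activation smoothness matters.** For ReLU, both theorems fail after one step. The following example makes quantitative an observation of Xu et al. (2026) about the initial ReLU gradient.

**Proposition 3.9.** *Let $L=2$, $K=1$, $\phi=\operatorname{ReLU}$, and let $d=m$ be a power of two. For every $\epsilon>0$ there are a structured $\bar\theta$, a scaled orthogonal $W_1(0)$ of Frobenius norm $\epsilon$, and a batch meeting both data conditions with $B=1$, such that the following holds. After one step of size $1$, $\operatorname{Leak}(S)>1/3$ whenever $\dim S_1<m/2$.*

## 4 Matching Lower Bounds

Both lines of (3) are sharp up to the constants. The runs below start exactly at a structured $\bar\theta$. They are SGD runs on the squared loss, and they satisfy Assumptions 3.2, 3.3 and 3.7 with a constant $B$ independent of $R$.

**Theorem 4.1 (Two layers).** *Let $L=2$, let $\phi$ be SiLU or tanh, and let $A$ have i.i.d. entries uniform on $[-1,1]$. There is $C=C(K)$ such that for every $R\ge1$, with probability tending to one as $m\to\infty$, some two-step run has*
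$$\sigma_R(\Delta_1(2))\ge e^{-CR^{1/K}}.$$

**Theorem 4.2 (Three layers).** *Let $L=3$ and $K=1$. Let $\phi$ be any nonlinear activation as in Assumptions 3.3 and 3.7, with $\phi'(0)\ne0$. There is $C=C(\phi)$ such that for every $R\ge2$, some structured initialization and some run have*
$$\sigma_R(\Delta_1(n))\ge R^{-C}.$$

Since $\operatorname{Leak}(S)\ge\sigma_R(\Delta_1(n))$ whenever $\dim S_1<R$, these bounds hold even for subspaces chosen after training. Thus the exact $2K$-dimensional invariance of linear networks has no nonlinear counterpart in any fixed dimension, even when $\epsilon=0$.

Depth also matters. With one output, dimension $O(\log(1/\delta))$ suffices for two layers, while three layers can require $\delta^{-c}$.

**Proof sketch.** Pairs of examples with opposite residuals let one SGD step store backpropagated vectors in unused columns of $W_1$, leaving all other weights unchanged. With two layers, we store approximations to a constant fraction of the low-degree monomials in $A$. With three layers, we use $\bar W_2$ to multiply shifted copies of vectors already stored. Each step raises both the number of stored vectors and their magnitude to the same fixed power, which yields a power law. See Appendix B.

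## 5 Low-Rank Parameterization in MLPs

Let $U_l:\mathbb R^{\dim S_l}\to S_l$ be isometries, with $U_0=I_d$ and $U_L=I_K$. Consider
$$W_l=W_l(0)+U_lZ_lU_{l-1}^*,\qquad Z_l(0)=0,\tag{4}$$
where only the matrices $Z_l$ are trained. If $\dim S_l\le R$, there are at most $Rd+(L-2)R^2+RK$ trainable parameters, whatever the width.

**Corollary 5.1.** *Consider a full run satisfying Assumptions 3.2–3.4, with $\bar\theta$ structured. Suppose its residuals come from a loss whose gradient is $B$-Lipschitz in the network output. Let $\theta'(t)$ be obtained by training (4) with the same loss, labelled batches and step sizes. If $\operatorname{Leak}(S)+\epsilon\le c$, then*
$$\max_t\|\theta'(t)-\theta(t)\|_F\le C(\operatorname{Leak}(S)+\epsilon).$$
*The same bound holds for the root-mean-square difference of the predictions, under any test distribution with $\mathbb E[xx^\top]\preceq BI_d$.*

Xu et al. (2026) found empirically that a properly initialized low-rank MLP matches the full one. Corollary 5.1 proves such a guarantee for the parameterization (4). Unlike theirs, it keeps the frozen initial weights, and its factors are computed without data. The proof is in Appendix C.

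## 6 Related Work

**Low-dimensional learning in neural networks.** The closest works are Yaras et al. (2023, 2024) and Xu et al. (2026), discussed in Section 1. Chizat et al. (2024) describe wide linear networks in a basis generated by the initial matrices. Definition 3.6 adds entrywise products to this kind of construction. Yi and You (2026) classify exact invariants of gradient steps, including invariant subspaces of linear networks.

Wang et al. (2026) compress a wide layer to polylogarithmic width by moment matching. Their exponent is the number of parameters per neuron, which grows with $d$. They assume analyticity of the training map and leave the scaling for deep networks open. We bound the dimension of the updates rather than the number of neurons. Our exponent is $K$, and we prove the analyticity we need. The form (4) appears in LoRA-XS (Bałazy et al., 2024).

**Low-rank gradients in neural networks.** Ba et al. (2022), Sonthalia et al. (2025), and Moniri and Hassani (2026) analyze one or two gradient steps of two-layer networks under random data models. For sparse Boolean targets, Abbe et al. (2022) index neurons by their initial output weights and expand the first layer polynomially in those weights. Section 2.1 and the two-layer case of Theorem 3.8 build on this viewpoint.

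**Tools.** For random initializations we use the Master Theorem of Yang (2020). Expansions of dynamics over trees and words go back to Butcher (1963) and Fliess (1981). Cohen and DeVore (2016) derive low-dimensional approximations from holomorphy, and Zuyev et al. (2024) study such approximations for reachable sets of control systems. Lemma A.3 uses Osgood's classical uniqueness argument.

## 7 Conclusion

Under the conditions of Theorem 3.5, smooth MLPs train near subspaces that are fixed by the initialization and shared by all datasets. Their size is governed by the accuracy, the number of outputs and the depth. It does not grow with the width or with the size of the data.

### 7.1 Limitations and Future Work

**Limitations.** We require a small initial first layer and a bounded training time. Theorem 3.5 gives no explicit value of $R$. The constants in Theorem 3.8 deteriorate rapidly with $B$, so the bounds describe scaling and do not prescribe practical ranks. For dense random hidden layers in the feature-learning scaling, with unboundedly many steps, condition (iii) is assumed and not proved. The lower bounds use designed data, and Theorem 4.2 also uses a designed initialization.

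**Future work.** It remains to determine when condition (iii) holds, to find the rate for Gaussian initializations, and to treat momentum, adaptive optimizers and attention.

## A Proofs for Section 3

### A.1 Supporting Results

For a quantity $u$ that depends on the example, write $\|u\|_\pi=(\mathbb E_\pi\|u\|^2)^{1/2}$. For a vector $v$, let $v^{>\lambda}$ keep the entries of magnitude above $\lambda$ and set the others to zero. Assumption 3.2 gives $\|Wx\|_\pi\le\sqrt B\|W\|_F$. By duality and Cauchy–Schwarz,
$$\|\mathbb E_\pi[u\otimes x]\|_F\le\sqrt B\|u\|_\pi,\qquad\|\mathbb E_\pi[u\otimes v]\|_F\le\|u\|_\pi\|v\|_\pi.\tag{5}$$

**Lemma A.1 (Gradient bounds).** *Let $\|\theta\|_\star,\|\theta'\|_\star\le M$, and let primes denote signals at $\theta'$. With $C$ also depending on $M$, and for $l\ge1$,*
$$\|h_l\|_\pi\le C,\quad\|b_l\|,\|g_l\|\le C\|r\|,\quad\|G^\pi(\theta)\|_F\le C\|r\|_\pi,\quad\|z_l-z_l'\|_\pi\le C\|\theta-\theta'\|_\star.\tag{6}$$
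*These bounds do not require $\|r\|\le1$. If $\|r\|\le1$, then for every $\lambda\ge0$,*
$$\|G^\pi(\theta)-G^\pi(\theta')\|_F\le C(1+\mu\lambda)\|\theta-\theta'\|_\star+C\max_{l,(x,r)}\|b_l^{>\lambda}\|.\tag{7}$$

*Proof.* The signal bounds follow by induction over layers, since $\phi(0)=0$ and $|\phi'|\le B$. The bound on $G^\pi$ then follows from (5). Next,
$$g_l-g_l'=(\phi'(z_l)-\phi'(z_l'))\odot b_l+\phi'(z_l')\odot(b_l-b_l'),$$
$$b_l-b_l'=(W_{l+1}-W'_{l+1})^*g_{l+1}+(W_{l+1}')^*(g_{l+1}-g_{l+1}').$$
The first term of $g_l-g_l'$ has norm at most $\mu\lambda\|z_l-z_l'\|+2B\|b_l^{>\lambda}\|$. Downward induction bounds each $\|g_l-g_l'\|_\pi$ by the right side of (7). Applying (5) and (6) finishes the proof. ∎

Only the signals at $\theta$ need a tail bound in (7). We use this to compare a run with its *reference run* $\bar\theta(t)=\bar\theta+\bar\Delta(t)$. The reference run starts at $\bar\theta$ and uses the same step sizes and the same pairs $(x,r)$.

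**Lemma A.2 (Structured initializations).** *If $\bar\theta$ is structured and $\epsilon\le c$, then $\|\Delta(t)-\bar\Delta(t)\|_F\le C\epsilon$ for all $t$. Along the reference run, $\|b_l\|_\infty\le C$ and $\|\bar\Delta_l(t)v\|_\infty\le C\|v\|$ for all $l<L$ and all $v$.*

*Proof.* Assume inductively that $\|\bar\Delta(s)\|_F\le B+1$ for $s\le t$, so that (6) applies. Let $\Lambda_s$ be the least constant such that, for all $1\le l<L$ and all $v,w$,
$$\|\bar\Delta_l(s)v\|_\infty\le\Lambda_s\|v\|,\qquad\|\bar\Delta_{l+1}(s)^*w\|_\infty\le\Lambda_s\|w\|.$$
Split each weight matrix as $\bar W_l+\bar\Delta_l(s)$. For $l\ge2$, the row sum bound gives
$$\max_j\|z_{l,j}\|_{\pi_s}\le B\max_j\|h_{l-1,j}\|_{\pi_s}+\Lambda_s\|h_{l-1}\|_{\pi_s},$$
while $\|z_{1,j}\|_{\pi_s}\le\sqrt B\Lambda_s$. The bounds on the column sums and on $A$ give
$$\|b_l\|_\infty\le C\|g_{l+1}\|_\infty+\Lambda_s\|g_{l+1}\|.$$
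By (6), the factors multiplying $\Lambda_s$ are bounded. Hence $\|h_{l,j}\|_{\pi_s}$, $\|b_l\|_\infty$ and $\|g_l\|_\infty$ are all at most $C(1+\Lambda_s)$.

Row $j$ of $G_l$ is represented by the vector $\mathbb E[g_{l,j}h_{l-1}]$, and row $j$ of $G_{l+1}^*$ by $\mathbb E[h_{l,j}g_{l+1}]$. By (5) and (6), both have norm at most $C(1+\Lambda_s)$. Therefore $\Lambda_{s+1}\le\Lambda_s+C\eta_s(1+\Lambda_s)$. Since $\Lambda_0=0$ and $\sum\eta_s\le B$, we get $\Lambda_s\le C$ and $\|b_l\|_\infty\le C$.

Now apply (7) at the reference run, with $\lambda=C$. The error $e_s=\|\Delta(s)-\bar\Delta(s)\|_F$ satisfies $e_{s+1}\le e_s+C\eta_s(e_s+\epsilon)$. Thus $e_{t+1}\le C\epsilon\le1$, which closes the induction. ∎

**Lemma A.3 (Merging steps).** *Suppose $\|\theta(0)\|_\star\le M$ and the run satisfies (i) or (iii) of Theorem 3.5. For $\delta\in(0,1)$ there is $n_0=n_0(L,K,B,M,\delta)$ with the following property. Each $\theta(t)$ is within Frobenius distance $\delta$ of the endpoint of a run from $\theta(0)$ with at most $n_0$ steps. That run satisfies Assumptions 3.2 and 3.3 with constant $B+1$.*

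*Proof.* Let $\omega(u)=Cu\log(e+1/u)$, an increasing function. We claim that for $0<u\le1$,
$$\|\theta(s)-\theta'\|_F\le u\quad\Longrightarrow\quad\|G^{\pi_s}(\theta(s))-G^{\pi_s}(\theta')\|_F\le\omega(u).\tag{8}$$
Under (i), use (7) with $\lambda=C\sqrt m\ge\|b_l\|_\infty$. Under (iii), the inequality $y^2\mathbf 1_{y>\lambda}\le Ce^{-\lambda/(2B)}e^{y/B}$ gives $\|b_l^{>\lambda}\|\le Ce^{-\lambda/(4B)}$. In that case take $\lambda=4B\log(e+1/u)$.

Fix $\kappa>0$ and discard steps of size zero. Divide the steps before time $t$ into consecutive blocks, closing a block once its total step size exceeds $\kappa$. There are at most $B/\kappa+1$ blocks. Replace block $i$ by one step of size $\eta_i'=\sum\eta_s$, with batch $\sum\eta_s\pi_s/\eta_i'$, where the sums range over the block. This batch satisfies Assumption 3.2.

Let $e_i$ be the distance between the two runs at the start of block $i$. Every original gradient in the block is evaluated within $C\kappa$ of the block's first iterate. Define $u_0=C\kappa$ and $u_{i+1}=u_i+\eta_i'\omega(u_i)$. Since $G^\pi$ is linear in $\pi$, (8) gives $e_i+C\kappa\le u_i$ as long as $u_i\le1$. Monotonicity of $\omega$ gives
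$$\int_{u_0}^{u_i}\frac{du}{\omega(u)}\le\sum_j\eta_j'\le B.$$
This integral diverges as $u_0\to0$. A sufficiently small $\kappa$ therefore forces $u_i\le\delta$ for all $i$. ∎

### A.2 Proof of Theorem 3.5

For each $q$, fix a countable set $\Psi_q$ of compactly supported continuous functions on $\mathbb R^q$ that is uniformly dense among all such functions. A *formula* is an expression for a hidden-layer vector. It is built from the all-ones vectors and the columns of $A$ by finitely many of these operations:

- applying $\bar W_l$ or $\bar W_l^*$, for $2\le l\le L-1$;
- applying some $\psi\in\Psi_q$ entrywise to $q$ formulas of one layer.

Enumerate the formulas once and for all. Let $S_l^\nu$ be the span of those among the first $\nu$ that lie in layer $l$, evaluated at $\bar\theta$. Let $\Pi_\nu$ be the corresponding projection from Definition 3.1.

**Lemma A.4 (Tails of formulas).** *There are constants $M$ and $\lambda(v,i)$, independent of $m$, with the following property. Let $\mathcal E_\nu$ be the set of $\bar\theta$ such that $\|\bar\theta\|_\star\le M$ and $\|v^{>\lambda(v,i)}\|\le1/i$ for the first $\nu$ formulas $v$ and all $i\le\nu$. In the structured case, $\bar\theta\in\mathcal E_\nu$ always. In the random case, $\mathbb P(\bar\theta\in\mathcal E_\nu)\to1$ as $m\to\infty$, for each $\nu$.*

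*Proof.* In the structured case, Schur's test bounds the operator norms. Each formula is bounded entrywise by a constant depending only on the formula and $B$.

In the random case, the operator norms are bounded with probability tending to one. We use the following consequence of Yang (2020, Theorem 2.10).

> Let $v\in\mathbb R^m$ be computed by a fixed finite program from independent standard Gaussian vectors and independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries. The program may apply these matrices, their transposes, and polynomially bounded entrywise maps of several vectors. Then $\frac1m\sum_jv_j^4$ converges almost surely to a finite constant.

Call such a vector a *Gaussian program vector*. Uniform variables are bounded functions of Gaussian ones, and $\|v^{>\lambda}\|^2\le\lambda^{-2}\frac1m\sum_jv_j^4$. This proves the lemma when all hidden matrices are Gaussian.

Realize each Haar matrix $Q$ through the polar decomposition $\Gamma=QH$ of a Gaussian matrix. The factor $H$ is independent of $\bar\theta$, and its law is invariant under orthogonal conjugation. Its spectral distribution converges to the quarter-circle law $\varrho$ on $[0,2]$. For a polynomial $p$, put $F(y)=1-yp(y^2)$, so that
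$$Q-\Gamma p(\Gamma^\top\Gamma)=QF(H).$$
For nonzero $u$ independent of $H$, rotation invariance gives $\|F(H)u\|^2/\|u\|^2\to\int F^2d\varrho$ in probability. The limit can be made arbitrarily small, because odd polynomials are dense in $L^2(\varrho)$. Taking $u=v$ and $u=Q^\top v$ shows that, on any formula $v$, we can approximate $Q$ and $Q^\top$ by $\Gamma p(\Gamma^\top\Gamma)$ and its transpose.

Now induct over formulas. At a multiplication, choose $p$ first and then approximate the argument accurately enough. At an entrywise map, use that $\psi$ is bounded and uniformly continuous. It follows that for every formula $v$ and every $\delta>0$, some Gaussian program vector $\tilde v$ has $\mathbb P(\|v-\tilde v\|\le\delta)\to1$. We conclude with the bound $\|v^{>\lambda}\|\le2\|v-\tilde v\|+2\|\tilde v^{>\lambda/2}\|$. ∎

**Lemma A.5 (Compactness).** *Consider runs indexed by $\nu$, with arbitrary widths, input dimensions and activations. Suppose they have at most $n_0$ steps and satisfy Assumptions 3.2 and 3.3 with a common constant. Suppose also that $\bar\theta^\nu\in\mathcal E_\nu$ and $\epsilon^\nu\to0$. Then their final updates satisfy $\|\Delta^\nu-\Pi_\nu\Delta^\nu\|_F\to0$.*

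*Proof.* Pad the runs with zero steps and suppress the index $\nu$. The weights are bounded in $\|\cdot\|_\star$, so (6) holds uniformly. We need three notions.

- A sequence of hidden-layer vectors is *simple* if it is a combination of finitely many fixed formulas with bounded coefficients. A sequence of input or output vectors is simple if it is bounded. Simple sequences are bounded in norm for large $\nu$.
- A sequence of matrices is *approximable* if, for every $\delta>0$, it is eventually within Frobenius distance $\delta$ of a fixed finite sum of terms $u\otimes v$ with $u,v$ simple.
- A sequence of example-dependent hidden-layer vectors $u$ is *tight* if the following holds for every $\delta>0$. There are finitely many formulas and a coefficient bound such that, for large $\nu$ and with $\pi$-probability at least $1-\delta$, the vector $u$ is within $\delta$ of a combination of those formulas obeying that bound.

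We show by induction on $t$ that each $\Delta_l(t)$ is approximable. This proves the lemma, because each approximating sum eventually lies in the range of the orthogonal projection $\Pi_\nu$. The claim is trivial at $t=0$. Assume it at time $t$, and put $\pi=\pi_t$.

*Step 1: linear maps.* Tightness is preserved by sums, and by the hidden matrices $\bar W_l$ and $\bar W_l^*$. The vector $Ar$ is tight.

Write $\Delta_l=\sum_au_a\otimes v_a+E$, with $\|E\|_F$ small. The coefficients $\langle v_a,h_{l-1}\rangle$ are bounded in $L^2(\pi)$, and $\|Eh_{l-1}\|_\pi\le C\|E\|_F$. Both facts also hold for $h_0=x$, by Assumption 3.2. Markov's inequality shows that $\Delta_lh_{l-1}$ is tight. The same argument applies to $\Delta_{l+1}^*g_{l+1}$. Terms involving $W_l(0)-\bar W_l$ tend to zero in $\|\cdot\|_\pi$.

*Step 2: entrywise maps.* We show that if $z$ and $b$ are tight, so are $\phi'(z)\odot b$ and $\phi(z)$. First choose approximants $\tilde b$ with accuracy $\delta$. By the definition of $\mathcal E_\nu$, there is $\lambda\ge1$ such that eventually $\|\tilde b^{>\lambda}\|\le\delta$, uniformly over the allowed coefficients. Then choose approximants $\tilde z$ with accuracy $\delta/\lambda$. With probability at least $1-2\delta$,
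$$\|\phi'(z)\odot b-\phi'(\tilde z)\odot\tilde b\|\le B\|b-\tilde b\|+B\lambda\|z-\tilde z\|+2B\|\tilde b^{>\lambda}\|\le4B\delta .$$

Let $v_1,\dots,v_q$ be the formulas used. Then $\phi'(\tilde z)\odot\tilde b=F(v_1,\dots,v_q)$ entrywise, where $F(y)=\phi'(\alpha\cdot y)(\beta\cdot y)$ and $\alpha,\beta$ range over a bounded set. Over all such coefficients and all admissible $\phi$, these functions have a common linear growth bound and are equicontinuous on compact sets.

By the definition of $\mathcal E_\nu$, multiplying $F$ by a sufficiently wide fixed continuous cutoff eventually changes the vector by at most $\delta$. By Arzelà–Ascoli, every cut-off function is uniformly within $\delta$ of one of finitely many members of $\Psi_q$. So $\phi'(z)\odot b$ is within $C\delta$ of one of finitely many formulas, with probability at least $1-2\delta$. This proves tightness. The same argument with $F(y)=\phi(\alpha\cdot y)$ handles $\phi(z)$.

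*Step 3: gradients.* Applying Steps 1 and 2 along the forward and backward passes shows that all hidden-layer $h_l$ and $g_l$ are tight. For $1<l<L$, choose $\delta$-approximants $\tilde g,\tilde h$ of $g_l,h_{l-1}$ on an event of probability at least $1-2\delta$, and set both to zero elsewhere. Since $\|g_l\|\le C$ for every example, $\|g_l-\tilde g\|_\pi\le C\sqrt\delta$. Hence
$$\|G_l-\mathbb E[\tilde g\otimes\tilde h]\|_F\le\|\mathbb E[(g_l-\tilde g)\otimes h_{l-1}]\|_F+\|\mathbb E[\tilde g\otimes(h_{l-1}-\tilde h)]\|_F\le C\sqrt\delta .$$
Here the first term is bounded by (5), and the second integrand vanishes off the event. The matrix $\mathbb E[\tilde g\otimes\tilde h]$ is a finite sum of products of simple vectors.

For $l=L$, use $\tilde g=r$ on the event. For $l=1$, use $\tilde h=x$, and note that $\|\mathbb E[\alpha x]\|\le\sqrt B\|\alpha\|_\pi$ for every scalar coefficient $\alpha$. Thus each $G_l$ is approximable, and so is each $\Delta_l(t+1)$. ∎

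*Proof of Theorem 3.5.* We may assume $\delta<1$. We claim that for some $\nu$, every run covered by the theorem with $\bar\theta\in\mathcal E_\nu$ and $\epsilon\le1/\nu$ has $\operatorname{Leak}(S^\nu)\le\delta$.

Suppose not. For each $\nu$, choose a counterexample and stop it at a time when its leak exceeds $\delta$. In the structured case, replace it by its reference run. By Lemma A.2, this changes the update by $O(1/\nu)$, and the new run satisfies (iii) with a larger constant. Unless (ii) holds, Lemma A.3 then replaces the run by one with boundedly many steps, changing the endpoint by at most $\delta/2$. The resulting final updates satisfy $\|\Delta^\nu-\Pi_\nu\Delta^\nu\|_F\ge\delta/2-o(1)$. This contradicts Lemma A.5.

Take $R=\nu$ and $\epsilon_0=1/\nu$, and apply Lemma A.4. ∎

### A.3 Proof of Theorem 3.8

In prefix notation, a monomial of size at most $s$ is a word of length at most $2s$ over $K+3$ symbols. These are the $K$ columns, the moves up and down a layer, and $\odot$. This gives the bound $(K+4)^{2s}$. In the two special cases, each monomial is a multiple of an entrywise product of at most $s$ columns of $A$. This gives $\binom{s+K}K$.

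The leak is always at most $B$. By Lemma A.2, it therefore suffices to treat the reference run. An initial segment of a run is a run, so it suffices to treat the endpoint.

Extend all operations complex-bilinearly. For $\zeta\in\mathbb C^n$, define
$$\Delta^\zeta(0)=0,\qquad\Delta^\zeta(t+1)=\Delta^\zeta(t)-\zeta_tF_t(\Delta^\zeta(t)),\qquad F_t(\Delta)=G^{\pi_t}(\bar\theta+\Delta).$$
The reference run corresponds to $\zeta=\eta$.

**Step 1: a complex neighborhood of the weights.** Let $\mathcal X$ be the set of inputs in the run. Define the norm $\|\Delta\|_\diamond$ as the largest of the following numbers:

- $\|w_j\|$ and $|w_j\cdot x|$, over the rows $w_j$ of $\Delta_1$ and all $x\in\mathcal X$;
- $m|(\Delta_l)_{ij}|$, over all entries of all layers $l\ge2$.

Then $\|\Delta\|_F\le C\|\Delta\|_\diamond$.

Along the reference run, Lemma A.2 gives $\|w_j\|\le C$. With Assumption 3.7, it also gives
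$$|w_j\cdot x|\le\sum_t\eta_t\,\mathbb E_{\pi_t}\big[|g_{1,j}|\,|x'\cdot x|\big]\le C.$$
The row sum bound and Lemma A.2 then give $\|h_l\|_\infty\le C$ on $\mathcal X$, in each hidden layer. For $l\ge2$, the entries of $G_l$ are $\mathbb E[g_{l,i}h_{l-1,j}]/m$. Hence $\|\bar\Delta(t)\|_\diamond\le M$ for some $M=M(L,K,B)$.

Let $\Delta^0$ be real with $\|\Delta^0\|_\diamond\le M$, and let $\|\Delta-\Delta^0\|_\diamond<2\rho\le1$. The hidden matrices $\bar W_l+\Delta_l$ have bounded absolute row and column sums. For $x\in\mathcal X$, induction over the hidden layers gives
$$\|z_l(\Delta^0)\|_\infty\le C,\qquad\|z_l(\Delta)-z_l(\Delta^0)\|_\infty\le C\rho,$$
provided $\rho=\rho(L,K,B)$ is small enough that $C\rho<1/B$. All pre-activations then stay in the strip where $\phi$ is holomorphic, and all hidden signals are bounded entrywise.

It follows that every $F_t$ is holomorphic on this ball, with $\|F_t\|_\diamond\le C$. For the first layer, this bound again uses (5) and Assumption 3.7. By Cauchy's estimate, $F_t$ is $C$-Lipschitz on the ball of radius $\rho$ about $\Delta^0$.

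**Step 2: a complex neighborhood of the step sizes.** Let $T=\sum_t\eta_t$. Let $\gamma:[0,T]\to\mathbb R^n$ be the path from $0$ to $\eta$ that raises the coordinates one at a time, in order, at unit speed. For $\gamma=\gamma(\tau)$, each $\Delta^\gamma(t)$ is a reference iterate or a convex combination of two consecutive ones. It is therefore real, with $\|\Delta^\gamma(t)\|_\diamond\le M$.

As long as $e_t=\|\Delta^\zeta(t)-\Delta^\gamma(t)\|_\diamond<\rho$, Step 1 gives
$$e_{t+1}\le(1+C\gamma_t)e_t+C|\zeta_t-\gamma_t|.$$
Thus $e_t\le C\|\zeta-\gamma\|_1$. Hence there is $\rho_1=\rho_1(L,K,B)>0$ such that
$$\Phi(\zeta)=\Delta^\zeta(n)-\Pi\Delta^\zeta(n)$$
is holomorphic on the $\ell^1$-neighborhood of radius $\rho_1$ of the path. There it satisfies $\|\Phi\|_F\le M_1$, for some $M_1=M_1(L,K,B)$.

**Step 3: Taylor coefficients at zero.** At $\zeta=0$, the updates and all hidden $z_l,h_l$ vanish. Interpret $\mathcal K_0$ and $\mathcal K_L$ as the whole input and output spaces. We claim that the Taylor coefficients of total degree $k$ lie in the following spaces.

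| Quantity | Space |
|---|---|
| $\Delta_l^\zeta(t)$, for $k\ge1$ | $\mathcal K_l(2Lk-L)\otimes\mathcal K_{l-1}(2Lk-L)$ |
| $z_l$ and $h_l$, for $k\ge1$ | $\mathcal K_l(2Lk-L+l)$ |
| $b_l$ and $g_l$, for $k\ge0$ | $\mathcal K_l(2Lk+L-l)$ |

Assume the first row at time $t$. The second follows by upward induction on $l$. In $z_l=\bar W_lh_{l-1}+\Delta_lh_{l-1}$, the first term adds one to the size, and the second is covered by the first row. A product of $p\ge1$ coefficients of $z_l$, with total degree $k$, has size at most $2Lk-p(L-l)$. This covers $h_l=\phi(z_l)$.

The third row follows by downward induction. The vector $Ar$ has size $1$, each hidden adjoint adds one, and the terms $\Delta_{l+1}^*g_{l+1}$ are covered by the first row. Multiplying by a degree-$k'$ coefficient of $\phi'(z_l)$ adds at most $2Lk'$.

Finally, the factor $\zeta_t$ raises the degree of $g_l\otimes h_{l-1}$ by one. Since $2Lk+L\le2L(k+1)-L$, the first row holds at time $t+1$.

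Now build $\Pi$ from $\mathcal K(s)$ and put $k=\lfloor s/(2L)\rfloor$. All Taylor coefficients of $\Phi$ of degree at most $k$ vanish.

**Step 4: continuation.** Let $a(\tau)$ be the supremum of $\|\Phi\|_F/M_1$ over the $\ell^1$-ball of radius $\rho_1/4$ about $\gamma(\tau)$. The Schwarz lemma, applied on complex lines through $0$, gives $a(0)\le4^{-k}$.

Apply Hadamard's three-circles theorem on complex lines through $\gamma(\tau)$, with radii $\rho_1/4$, $\rho_1/2$ and $\rho_1$. It gives $\|\Phi\|_F\le M_1a(\tau)^{1/2}$ on the ball of radius $\rho_1/2$. Therefore $a(\tau')\le a(\tau)^{1/2}$ whenever $|\tau'-\tau|\le\rho_1/4$. After $J=\lceil4B/\rho_1\rceil$ such moves,
$$\|\Phi(\eta)\|_F\le M_1\,4^{-k2^{-J}}\le Ce^{-cs}.\qquad∎$$

### A.4 Proof of Proposition 3.9

Let $H$ be an $m\times m$ Hadamard matrix. Take $A=\mathbf 1$ and $W_1(0)=\epsilon H/\sqrt m$. Let the batch be uniform on the pairs $(\sqrt m\,e_i,-1)$. Both data conditions hold with $B=1$, and
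$$\Delta_1(1)=\frac{\mathbf 1\mathbf 1^\top+H}{2\sqrt m}.$$
In our geometry, all singular values of $H/(2\sqrt m)$ equal $1/(2\sqrt m)$. The other term has rank one. For $m\ge2$, the squared distance from $\Delta_1(1)$ to any matrix of rank $R\le m/2-1$ is therefore at least $(m-R-1)/(4m)\ge1/8>1/9$. For $m=1$, take $H=1$, and the leak is at least $1$. ∎

## B Proofs for Section 4

### B.1 Supporting Results

Let $g(z;r)$ denote the signal $g_1$ when $z_1=z$, the residual is $r$, and all later layers have their reference weights. It is linear in $r$.

**Lemma B.1 (Storing vectors).** *Suppose $W_l=\bar W_l$ for $l\ge2$, and $W_1e_\alpha=0$ for $D$ input coordinates $\alpha$. Put $\chi_\alpha=\sqrt D\,e_\alpha$. For each $\alpha$, choose $M$ inputs $\xi_{\alpha,i}$ and residuals $r_{\alpha,i}$. Take one step of size $\eta$, using the uniform batch on the pairs $(\xi_{\alpha,i}\pm\chi_\alpha,\mp r_{\alpha,i})$. This step changes only those $D$ columns of $W_1$, and*
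$$W_1^{\rm new}\chi_\alpha=\frac\eta M\sum_{i=1}^Mg(W_1\xi_{\alpha,i};r_{\alpha,i}).$$

*Proof.* The two members of a pair have equal hidden activations and opposite residuals. Their gradients cancel in all layers $l\ge2$. In the first layer, they sum to $-2g(W_1\xi_{\alpha,i};r_{\alpha,i})\otimes\chi_\alpha$. Divide by $2DM$ and use $\|\chi_\alpha\|^2=D$. ∎

We call $\chi_\alpha$ a *slot*, and say that it *holds* $W_1\chi_\alpha$. Both constructions start at $\bar\theta$ and use fresh coordinates in each step. They have the following properties, with constants independent of $R$.

1. Each input is a combination of boundedly many slots, with bounded coefficients.
2. A slot of squared norm $D$ occurs in at most a fraction $C/D$ of any batch.
3. The residuals have norm at most $1$, and $\sum_t\eta_t\le4$.

Distinct slots are orthogonal, so the first two properties give the correlation bound in Assumption 3.7. They also give Assumption 3.2. Indeed, for a uniform batch of size $N$, the matrix $\mathbb E[xx^\top]$ has the same nonzero eigenvalues as $(x_i\cdot x_j/N)_{ij}$, whose absolute row sums are bounded.

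The later layers never move, so (5) bounds the displacement. Finally, the labels $y=f_{\theta(t)}(x)-r$ realize these residuals under the squared loss.

### B.2 Proof of Theorem 4.1

Write $\phi'(z)=\sum_jc_jz^j$. The coefficient of $z^{2i-1}$ in $\tanh z$ has magnitude
$$2(4^i-1)\pi^{-2i}\sum_{p\ge1}p^{-2i},$$
and $\operatorname{SiLU}(z)=\frac z2+\frac z2\tanh\frac z2$. For both activations, the $c_j$ are therefore bounded, and $|c_j|\ge c^{j+1}$ for all $j$ of one parity.

For $k\ge2$, let $\mathcal I$ be the set of multi-indices $\alpha\in\mathbb N_0^K$ whose degree $|\alpha|\le k$ has that parity. Then $ck^K\le|\mathcal I|\le(k+1)^K$.

**Approximating monomials.** Fix $0<\tau\le1/(2K)$, and let $\mathcal G=\{\tau i/k:-k\le i\le k\}^K$. For the nodes $i/k$, the absolute coefficients of each univariate Lagrange polynomial sum to at most $2^{2k}k^{2k}/(k!)^2\le(2e)^{2k}$. Tensor-product interpolation thus gives weights
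$$|w_{\alpha,u}|\le w_*:=(2e)^{2kK}\tau^{-k}$$
such that $\sum_{u\in\mathcal G}w_{\alpha,u}p(u)$ is the coefficient of $u^\alpha$ in $p$, for every polynomial $p$ of degree at most $2k$.

Apply these weights to $u\mapsto\phi'(a\cdot u)$, where $a\in[-1,1]^K$. On $\mathcal G$, its Taylor remainder after degree $2k$ is at most $C(K\tau)^{2k}$. Hence
$$F_\alpha(a):=a_1\sum_{u\in\mathcal G}w_{\alpha,u}\phi'(a\cdot u)=c_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,a_1a^\alpha+E_\alpha(a),\qquad|E_\alpha|\le(C_1\tau)^k,$$
where $C_1$ does not depend on $k$ or $\tau$.

The absolute coefficients of an orthonormal Legendre polynomial of degree at most $k+1$ sum to at most $C^k$. So a polynomial of degree at most $k+1$ has $L^2$ norm at least $C^{-k}$ times the Euclidean norm of its coefficients, under the uniform law on $[-1,1]^K$. For every $\beta\in\mathbb R^{\mathcal I}$, we obtain
$$\Big\|\sum_\alpha\beta_\alpha F_\alpha\Big\|_{L^2}\ge\Big(C_2^{-k}-|\mathcal I|^{1/2}(C_1\tau)^k\Big)\|\beta\|\ge\tfrac12C_2^{-k}\|\beta\|,\tag{9}$$
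once $\tau=\tau(K)$ is small enough.

**The run.** Both steps have size $1$. The first uses Lemma B.1 with $D=K$, $M=1$, $\xi=0$ and $r=e_i$. It creates slots $\chi_i$ holding $\phi'(0)Ae_i$. The input $\xi(u)=\sum_iu_i\chi_i/\phi'(0)$ then has pre-activation $Au$.

The second step uses $D=|\mathcal I|$ new slots, the inputs $\xi(u)$ for $u\in\mathcal G$, and the residuals $w_{\alpha,u}e_1/w_*$. Slot $\alpha$ then holds the values of $F_\alpha/(|\mathcal G|w_*)$ at the rows of $A$.

By the law of large numbers, the Gram matrix of these vectors converges to the corresponding $L^2$ Gram matrix. Since $\sqrt D\,|\mathcal G|\,w_*\le C^k$, (9) gives $\sigma_D(\Delta_1(2))\ge e^{-Ck}$ with probability tending to one. Choose $k\le CR^{1/K}$ such that $D\ge R$. ∎

### B.3 Proof of Theorem 4.2

The function $\phi'$ is bounded and nonconstant, so infinitely many of its Taylor coefficients at $0$ are nonzero. Fix $q\ge2$ with $\phi^{(q+1)}(0)\ne0$. Put $D_0=2q^2$, and let $J\ge1$.

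**The initialization.** Let $\Omega$ be the set of words $\omega$ of length $q^J$ over $\{1,\dots,D_0\}$. Index both hidden layers by pairs $(\omega,p)$, with *level* $p\in\{-1,\dots,J+1\}$. Thus $m=(J+3)D_0^{q^J}$. For $0\le a<q$, let $T_{p,a}$ shift a word cyclically to the left by $aq^p$ letters. Define
$$\begin{aligned}(\bar W_2h)(\omega,-1)&=h(\omega,-1),\\(\bar W_2h)(\omega,0)&=\omega_1h(\omega,-1)-q\,h(\omega,0),\\(\bar W_2h)(\omega,p+1)&=\sum_{a=0}^{q-1}h(T_{p,a}\omega,p)-q\,\mathbf 1_{p<J}\,h(\omega,p+1)\qquad(0\le p\le J).\end{aligned}$$
Set $A(\omega,-1)=1-\omega_1$, and $A=1$ at all other levels. This initialization is structured, with a constant depending only on $q$.

Write $g(z)=g(z;1)$, so that
$$g(z)=\phi'(z)\odot\bar W_2^*\big(A\odot\phi'(\bar W_2\phi(z))\big).$$
Summing over columns shows that $\bar W_2^*A$ is the indicator of level $-1$. Hence $g(0)$ is $\phi'(0)^2$ times this indicator.

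Suppose $z$ vanishes above level $p$, where $-1\le p<J$. Then $\bar W_2\phi(z)$ vanishes above level $p+1$. The same column sums show that $g(z)$ vanishes above level $p+1$, and that
$$g(z)(\omega,p+1)=-q\phi'(0)\big[\phi'(y(\omega))-\phi'(0)\big].\tag{10}$$
Here $y(\omega)=\omega_1\phi(z(\omega,-1))$ if $p=-1$, and $y(\omega)=\sum_a\phi(z(T_{p,a}\omega,p))$ otherwise.

**The invariant.** For $p=0,\dots,J$, we construct $D_p$ disjoint nonempty sets $E\subseteq\Omega$, each determined by the first $q^p$ letters. We also construct a number $s_p\ne0$ and slots $\chi_E$. The vector held by $\chi_E$ equals $s_p\mathbf 1_E$ on level $p$ and vanishes above level $p$. Its values on lower levels do not matter.

**Level zero.** A first step of size $1$ stores $g(0)$. Bounded multiples of this slot give the pre-activations equal to $\lambda\in[-1,1]$ on level $-1$ and zero elsewhere. For these, (10) holds with $y=\omega_1\phi(\lambda)$.

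As $u=\phi(\lambda)$ ranges over a neighborhood of $0$, the vectors $(\phi'(iu)-\phi'(0))_{i\le D_0}$ span $\mathbb R^{D_0}$. Indeed, a vector $\beta$ orthogonal to all of them satisfies $\sum_i\beta_ii^j=0$ for infinitely many $j$. This forces $\beta=0$.

Choose $D_0$ values of $\lambda$ that give a basis. With suitable residuals, a second step of size $1$ establishes the invariant for the sets $\{\omega_1=i\}$. We may take $s_0$ to be any sufficiently small positive constant.

**From level $p$ to level $p+1$.** Create one slot for each $q$-element family $\alpha$ of level-$p$ sets, so that $D_{p+1}=\binom{D_p}q$. Apply Lemma B.1 with $\eta=2^{-p}$ and $M=2^q$, using
$$\xi_{\alpha,I}=\sum_{E\in I}\chi_E,\qquad r_{\alpha,I}=(-1)^{q-|I|}\qquad(I\subseteq\alpha).$$
Each old slot occurs in at most a fraction $q/D_p$ of the batch, and each new slot in a fraction $1/D_{p+1}$.

The sets are disjoint and $\phi(0)=0$. So in (10), $y(\omega)$ equals $\phi(s_p)$ times the number of indices $a$ with $T_{p,a}\omega\in\bigcup_{E\in I}E$. If some member of $\alpha$ contains none of the $q$ shifts, the terms of the alternating sum cancel in pairs. Otherwise each member contains exactly one shift, and $y(\omega)=|I|\phi(s_p)$.

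Let $E_\alpha$ be the set of words for which the second case occurs. These sets are disjoint and are determined by the first $q^{p+1}$ letters. They are nonempty, because the shifts read disjoint blocks of letters. The invariant therefore holds at level $p+1$, with
$$s_{p+1}=-q\phi'(0)\,2^{-p-q}\sum_{j=0}^q(-1)^{q-j}\binom qj\phi'\big(j\phi(s_p)\big).$$
The sum is a $q$-th finite difference. It equals $\phi^{(q+1)}(0)\phi'(0)^qs_p^q\,(1+O(s_p))$. For a small enough constant $s_0$, it follows that
$$c\,2^{-p}|s_p|^q\le|s_{p+1}|\le|s_p|\qquad\text{for all }p.$$

**Counting.** The quantity $q^{-p}\log(1/|s_p|)$ grows by at most $q^{-p-1}(p\log2+C)$ at level $p$. These increments are summable, so $|s_J|\ge e^{-Cq^J}$. Also $D_{p+1}\ge(D_p/q)^q$, and induction gives $D_p\ge q^22^{q^p}$.

Restricted to level $J$, the last $D_J$ columns of $W_1$ have disjoint nonempty supports, and their nonzero entries equal $s_J/\sqrt{D_J}$. Since $D_J\le m$,
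$$\sigma_{D_J}(\Delta_1(n))\ge\frac{|s_J|}{\sqrt{D_Jm}}\ge\frac{|s_J|}m\ge e^{-Cq^J}.$$
Choose the least $J\ge1$ with $2^{q^J}\ge R$. Then $D_J\ge R$ and $q^J\le q\log_2R$, so $\sigma_R(\Delta_1(n))\ge R^{-C}$. ∎

## C Proof of Corollary 5.1

Let $\pi_t'$ be the batch at step $t$, with its residuals evaluated at $\theta'(t)$. Since the $U_l$ are isometries, a gradient step in (4) changes the weights by $-\eta_t\Pi G^{\pi_t'}(\theta'(t))$. Put $e_t=\|\theta'(t)-\theta(t)\|_F$. Then
$$e_t\le\operatorname{Leak}(S)+\sum_{s<t}\eta_s\big\|G^{\pi_s'}(\theta'(s))-G^{\pi_s}(\theta(s))\big\|_F .$$

Assume inductively that $e_s\le1$ for $s<t$. By (6) and the Lipschitz assumption on the loss, the two residuals differ by at most $Ce_s$ in root mean square. The gradient is linear in the residual, so (6) gives
$$\|G^{\pi_s'}(\theta'(s))-G^{\pi_s}(\theta'(s))\|_F\le Ce_s.$$
Next compare both $\theta'(s)$ and $\theta(s)$ with the reference iterate $\bar\theta(s)$. Lemma A.2 and (7) give
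$$\|G^{\pi_s}(\theta'(s))-G^{\pi_s}(\theta(s))\|_F\le C(e_s+\epsilon).$$
The discrete Grönwall inequality yields $e_t\le C(\operatorname{Leak}(S)+\epsilon)$. This is at most $1$ when $c$ is small, which closes the induction. The bound on the predictions is the last inequality of (6) with $l=L$, whose proof uses only the covariance bound. ∎
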